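# NEAR-TIGHT BOUNDS FOR BIDDER-LEVEL PRIVATE AUCTION LEARNING VIA PROFIT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many bidders a seller must observe to learn a near-optimal single-item auction when differential privacy (DP) has to cover *all* the bids of one bidder. There are $k\ge2$ independent value distributions on $[0,1]$, and each bidder contributes $l$ independent, truthful bids from one of them. For *pure* $\varepsilon$-DP with $\varepsilon\le1$ and small revenue loss $\alpha$, we prove that
$$\frac{k}{l\alpha^2}+\frac1\varepsilon\left(\frac{k}{l\alpha}+\frac{\sqrt{k/l}}{\alpha}+\frac1{\sqrt\alpha}\right)$$
bidders per distribution are necessary up to a constant factor, and sufficient up to polylog factors.

Approximate DP removes the last term, up to polylog factors. Pure-DP learners that release all quantiles to accuracy $\alpha$ need $\Omega(1/(\varepsilon\alpha))$ bidders for every $l$, so the reduction of Yang et al. (2025) to quantile estimation is suboptimal for large $l$. The bounds extend to unbounded regular distributions of known scale, with relative loss $\alpha$ and $k/\alpha$ in place of $k$. Our matching pure-DP learner takes time exponential in $\widetilde O(\alpha^{-1/2})$. A polynomial-time variant matches the bound for constant $\varepsilon$.

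## 1 INTRODUCTION

An auction fitted to past bids can expose the people who placed them. Yang et al. (2025) prevent this by estimating pre-specified quantiles with pure DP and fitting Myerson's auction to the estimates. They apply the method to a *large market*, where bidders with the same public attribute share a value distribution and each bidder takes part in up to $l$ auctions.

Their guarantee protects one data point, whereas a bidder in this market leaves up to $l$ of them. We determine how far their bounds can be improved, for every $l$, when the whole bidder is protected.

**Bidder-Level Privacy.** Group privacy converts a guarantee for one bid into a guarantee for $l$ bids. Applied to Theorem H.4 of Yang et al., with each attribute given the full privacy budget, it achieves loss $\alpha$ from
$$\widetilde O\left(\frac{k^2}{l\alpha^2}+\frac{k}{\varepsilon\alpha}\right)\tag{1}$$
bidders per attribute. The privacy term here does not decrease with $l$. We show that it can be reduced by a factor of up to $k/\sqrt\alpha$, and by no more, ignoring logarithms.

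**Notations.** Throughout, $k\ge2$, $l\ge1$, $\varepsilon\in(0,1]$, and $\alpha$ is below a sufficiently small absolute constant. We write $\mathrm{Loss}(M,\mathbf D)=\mathrm{OPT}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)$ for the revenue that auction $M$ forgoes on $\mathbf D$. The symbols $\widetilde O,\widetilde\Theta$ hide polylog factors in $k$, $1/\alpha$ and the inverse failure probability $1/\beta$. For approximate DP they also hide polylog factors in $1/\varepsilon$ and $1/\delta$. Finally,
$$\Phi(\kappa):=\frac{\kappa}{l\alpha^2}+\frac1\varepsilon\left(\frac{\kappa}{l\alpha}+\frac{\sqrt{\kappa/l}}{\alpha}\right).$$

### 1.1 RESULTS

**Problem 1.1 (Optimal Auction with Bidder-Level DP).** Let $\mathbf D=D_1\times\dots\times D_k$ be unknown. For each attribute $i$, the learner sees the records of $N$ bidders, each consisting of $l$ draws from $D_i$. All draws are independent. The learner must be $(\varepsilon,\delta)$-DP under replacement of one record. With probability at least $2/3$, it must output a truthful auction $M$, for one bidder of each attribute, with $\mathrm{Loss}(M,\mathbf D)\le\alpha$. What is the smallest possible $N$?

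**Insight.** The optimal revenue depends on $D_i$ only through one convex function: the profit of a monopolist who sells to $D_i$, as a function of her cost. About $\alpha^{-1/2}$ prices approximate this function, while about $1/\alpha$ are needed to approximate the distribution. These prices cannot be specified in advance. We show that they can all be selected privately, with nearly the noise needed to select one.

**Theorem 1.2 (Number of Bidders, Bounded).** *For product distributions on $[0,1]^k$:*

1. *Under pure DP, $\Omega(\Phi(k)+1/(\varepsilon\sqrt\alpha))$ bidders per attribute are necessary, and $\widetilde O$ of the same quantity suffice.*
2. *Under $(\varepsilon,\delta)$-DP with $0<\delta\le\varepsilon$, $\Omega(\Phi(k)+1/\varepsilon)$ are necessary, and $\widetilde O$ of the same quantity suffice in polynomial time.*
3. *Under pure DP, $\widetilde O(k/(\varepsilon l\alpha^2)+1/(\varepsilon\sqrt\alpha))$ suffice in polynomial time.*

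*Both lower bounds hold even for regular distributions.*

The cost of privacy, which is added to the statistical term $k/(l\alpha^2)$, is therefore as follows, up to polylog factors.

| Bids per bidder | Bound (1) | Optimal, pure DP | Optimal, approximate DP |
|---|---|---|---|
| $l\le k$ | $k/(\varepsilon\alpha)$ | $k/(l\varepsilon\alpha)$ | $k/(l\varepsilon\alpha)$ |
| $k\le l\le k/\alpha$ | $k/(\varepsilon\alpha)$ | $\sqrt{k/l}/(\varepsilon\alpha)$ | $\sqrt{k/l}/(\varepsilon\alpha)$ |
| $k/\alpha\le l\le k/\alpha^2$ | $k/(\varepsilon\alpha)$ | $1/(\varepsilon\sqrt\alpha)$ | $\sqrt{k/l}/(\varepsilon\alpha)$ |
| $l\ge k/\alpha^2$ | $k/(\varepsilon\alpha)$ | $1/(\varepsilon\sqrt\alpha)$ | $1/\varepsilon$ |

In the first row, the total number of bids $Nl$ does not depend on $l$. Protecting $k$ bids of one person thus takes essentially no more data than protecting one.

**Theorem 1.3 (Number of Bidders, Unbounded).** *Consider regular, possibly unbounded product distributions with $1\le\mathrm{OPT}(\mathbf D)\le2$, and require loss at most $\alpha\,\mathrm{OPT}(\mathbf D)$. All three parts of Theorem 1.2 hold with $k$ replaced by $k/\alpha$.*

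**Application: The limit of quantile estimation.** The analysis of Yang et al. relies on releasing a distribution that is accurate to $O(\alpha)$ in both value and quantile, hence in Lévy distance. For large $l$, this task is strictly harder than learning the auction.

**Theorem 1.4 (Lower Bound for Quantile Release).** *Let $\eta\le1/12$. Suppose a pure bidder-level $\varepsilon$-DP algorithm estimates every distribution on $[0,1]$ within Lévy distance $\eta$ with probability $2/3$. Then $N=\Omega(1/(\varepsilon\eta))$, for every $l$.*

### 1.2 PRIOR WORK

**Learning Auctions.** Without privacy, $\widetilde\Theta(k/\alpha^2)$ samples are needed in the bounded case and $\widetilde\Theta(k/\alpha^3)$ in the regular case (Guo et al., 2019). Like Guo et al. and Yang et al., we fit the auction to a dominated distribution. Our first hard family follows the template of Cole and Roughgarden (2014) and Guo et al. DP has also been used to limit strategic bidding (Huang et al., 2018; Abernethy et al., 2019). We assume truthful samples and do not study that question.

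**User-Level DP.** Ghazi et al. (2021) showed that, given many samples per user, approximate DP can need far fewer users than pure DP. Liu et al. (2020) studied learning a distribution on $s$ symbols to total variation distance $\eta$. Its pure-DP complexity is $\widetilde\Theta\big(\frac{s}{l\eta^2}+\frac{s}{\varepsilon\eta\sqrt l}+\frac s\varepsilon\big)$ (Ghazi et al., 2023), now attainable in polynomial time (Kamath et al., 2026). Taking $s\approx1/\alpha$ and $\eta\approx\alpha/k$ solves Problem 1.1 with
$$\widetilde O\left(\frac{k^2}{l\alpha^3}+\frac{k}{\varepsilon\alpha^2\sqrt l}+\frac1{\varepsilon\alpha}\right)$$
bidders. Theorem 1.2 improves each term polynomially. We borrow from Ghazi et al. (2023) the idea of clipping each user's contribution inside the exponential mechanism.

**Succinct Descriptions.** The exponent $1/2$ is familiar from auctions with few bid levels (Blumrosen et al., 2007) and from descriptions of regular distributions (Paes Leme et al., 2023). Our bisection is a noise-tolerant form of the sandwich algorithm for convex functions (Rote, 1992), organized by levels as in Kaplan et al. (2022).

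### 1.3 CONTRIBUTIONS

**The Full Trade-off Between Bidders and Bids.** We determine the number of bidders up to polylog factors, jointly in $k,l,\alpha,\varepsilon$. We know of no earlier such characterization for auctions.

**Parallel Selection under Pure User-Level DP.** Parallel composition fails at the user level, because one user has data in many parts of the domain. Lemma 4.2 recovers it for random data: $d$ selection problems on disjoint parts cost about as much as one problem on their union, plus $\widetilde O(d/\varepsilon)$ users.

## 2 PRELIMINARIES

### 2.1 MECHANISM DESIGN BASICS

Auctions may be randomized. They are dominant-strategy truthful and individually rational in expectation over their own coins, and $x_i(\mathbf v)$ is the probability that bidder $i$ wins.

For a distribution $D$, let $Q(p)=\Pr[v\ge p]$. Its *revenue curve* is $R(q)=q\sup\{p:Q(p)\ge q\}$, and $D$ is *regular* if $R$ is concave. We write $D\succeq D'$ if $Q\ge Q'$ everywhere, and apply this coordinatewise to products. The *profit function* of $D$ is
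$$W(c)=\sup_{p\ge0}\,(p-c)_+Q(p),\qquad c\ge0 .$$

**Lemma 2.1 (Myerson, 1981, in quantile form).** *Let $\mathbf D$ have bounded support.*

*(a) Let $\bar R_i$ be the least concave majorant of $R_i$, and let $Y_i=(\bar R_i'(U_i))_+$ with $U_i$ independent and uniform on $[0,1]$. Then $\mathrm{OPT}(\mathbf D)=\mathbb E\max_iY_i$.*

*(b) Suppose each $D_i$ is regular, and is either a point mass or has a positive density $f_i$ on an interval with possibly an atom at the top. Let $\phi_i(v)=v-Q_i(v)/f_i(v)$, with $\phi_i(v)=v$ at the atom. Then every auction satisfies*
$$\mathrm{Loss}(M,\mathbf D)\ge\mathbb E\Big[\max_i\phi_i(v_i)_+-\sum_ix_i(\mathbf v)\phi_i(v_i)\Big].$$

The integrand in (b) is nonnegative, and the virtual value $\phi_i$ is the slope of $R_i$. Since $W_i(c)=\max_q(\bar R_i(q)-cq)$, we have
$$W_i(c)=\mathbb E(Y_i-c)_+.\tag{2}$$
In particular, $\max_iW_i(0)\le\mathrm{OPT}(\mathbf D)\le\sum_iW_i(0)$.

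**Lemma 2.2 (Devanur et al., 2016).** *(a) Every finitely supported product distribution $\widehat{\mathbf D}$ has an efficiently computable optimal auction that earns at least $\mathrm{OPT}(\widehat{\mathbf D})$ on every product $\mathbf D\succeq\widehat{\mathbf D}$.*

*(b) If $\mathbf D$ is regular, $\zeta\le1/4$ and $H\ge\mathrm{OPT}(\mathbf D)/\zeta$, then capping all values at $H$ leaves optimal revenue at least $(1-4\zeta)\mathrm{OPT}(\mathbf D)$.*

### 2.2 DIFFERENTIAL PRIVACY BASICS

**Definition 2.3 (Bidder-Level DP).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in S]\le e^\varepsilon\Pr[\mathcal A(X')\in S]+\delta$ for all events $S$ and all inputs $X,X'$ that differ in one record. It is $\varepsilon$-DP if $\delta=0$.

We use basic composition, group privacy, and the Laplace and Gaussian mechanisms (Dwork and Roth, 2014). We also use the exponential mechanism (McSherry and Talwar, 2007): if one record changes each score by at most $s$, then sampling with weights $\exp(-\varepsilon\cdot\text{score}/(2s))$ is $\varepsilon$-DP. Running times count real arithmetic operations and exact random draws.

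**Lemma 2.4 (Packing; cf. Hardt and Talwar, 2010).** *Consider $m$ product distributions that differ only in attribute 1, and disjoint output sets $S_1,\dots,S_m$. If an $\varepsilon$-DP algorithm lands in $S_j$ with probability at least $2/3$ under the $j$-th distribution for each $j$, then $N\ge\ln(2m/3)/\varepsilon$.*

*Proof.* Any two of the inputs can be coupled to differ in at most $N$ records. Under the first distribution, each $S_j$ therefore has probability at least $\frac23e^{-\varepsilon N}$. These probabilities sum to at most 1. □

### 2.3 PROBABILITY INEQUALITIES

**Lemma 2.5 (Bernstein; for vectors, Pinelis, 1994).** *Let $\xi_1,\dots,\xi_n$ be independent, centered random vectors in a Euclidean space, with $\|\xi_j\|\le b$ and $\mathbb E\|\xi_j\|^2\le V$. Their average has norm at least $x$ with probability at most $2\exp\big(-nx^2/(2V+2bx/3)\big)$.*

## 3 LOWER BOUNDS FOR BOUNDED DISTRIBUTIONS

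We use two families. In the first, a bidder's value is rarely high enough to matter, and one bit must be learned about each attribute.

**Theorem 3.1 (Rare High Values).** *Let $0<\tau\le1/200$, $0<a\le1/(10k)$ and $0\le\delta\le\varepsilon$. There is a family of regular product distributions on $[0,1]^k$, with $4\tau\le\mathrm{OPT}\le4\tau+2ka$, on which any $(\varepsilon,\delta)$-DP learner that achieves loss $ka\tau/960$ with probability $2/3$ needs*
$$N=\Omega\left(\frac1{la\tau^2}+\frac1\varepsilon\Big(\frac1{la\tau}+\frac1{\tau\sqrt{la}}+1\Big)\right).$$

*Proof Sketch.* Each bit changes a density by a factor $1+O(\tau)$ on a set of mass $O(a)$, and decides whether that attribute should beat a fixed competitor. A good auction reveals most of the bits. The complete proof is in Appendix A.1. □

In the second family, a single attribute faces a competitor whose strength varies. The auction must then set a good price against many strengths at once.

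**Theorem 3.2 (Floor for Pure DP).** *For every $l$, an $\varepsilon$-DP learner that achieves loss $\alpha$ with probability $2/3$ needs $N=\Omega(1/(\varepsilon\sqrt\alpha))$. This holds on instances with $\mathrm{OPT}\in[1/4,1/2]$ in which two attributes have monotone hazard rates on $[0,1]$ and all others have value zero.*

*Proof Sketch.* We add $\Theta(\alpha^{-1/2})$ optional bumps to the inverse hazard rate of the uniform distribution. No auction is good for two very different bump patterns, so Lemma 2.4 applies. The complete proof is in Appendix A.2. □

Theorem 3.1 with $a=1/(10k)$ and $\tau=9600\alpha$ gives $N=\Omega(\Phi(k)+1/\varepsilon)$. Together with Theorem 3.2, this proves the lower bounds of Theorem 1.2.

## 4 A MATCHING LEARNER FOR BOUNDED DISTRIBUTIONS

### 4.1 PROFIT SHIFT

The revenue shift theorem of Yang et al. asks for close distribution functions. A one-sided comparison of profit functions is enough.

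**Theorem 4.1 (Profit Shift Theorem).** *Let $\mathbf D,\widehat{\mathbf D}$ be bounded product distributions and $a,b\ge0$. If $\widehat W_i(c)\ge W_i(c+a)-b$ for all $i$ and all $c\ge0$, then $\mathrm{OPT}(\widehat{\mathbf D})\ge\mathrm{OPT}(\mathbf D)-a-kb$.*

*Proof.* Let $Y_i,\widehat Y_i$ be independent copies of the variables in Lemma 2.1(a), and put $X_i=(Y_i-a)_+$. Then $\mathbb E\max_iX_i\ge\mathrm{OPT}(\mathbf D)-a$. By (2), for all $c\ge0$,
$$\mathbb E(\widehat Y_i-c)_+\ge\mathbb E(X_i-c)_+-b.$$
Replace each $X_i$ by $\widehat Y_i$, one at a time. If $Z\ge0$ is the maximum of the other coordinates, then $\max(X_i,Z)=Z+(X_i-Z)_+$. Conditioning on $Z$ shows that each replacement loses at most $b$. □

### 4.2 PARALLEL SELECTION

A *selection instance* consists of disjoint blocks $B_1,\dots,B_d\subseteq[0,1]$. Each block has between 1 and $A$ *options*, and each option has between 1 and $A$ *constraints*. A constraint of block $j$ reads $\mathbb E_D[g]\le\vartheta$, where $g:[0,1]\to[-1,1]$ vanishes outside $B_j$. The *violation* of an option is the largest value of $\mathbb E_D[g]-\vartheta$ among its constraints.

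We want an option of small violation in every block. Algorithm 1 halves a bound on the number of bad blocks in each round. Here $\mathrm{clip}_\rho$ is the projection onto $[-\rho,\rho]$.

---
**Algorithm 1** SELECT

**Input:** an instance, records $(v_{u,1},\dots,v_{u,l})$ for $u\in[N]$, mass bound $q$, tolerance $\Delta\le1$.

Set $T=\lfloor\log_2d\rfloor+1$, $\sigma=\Delta/T$, $L=\ln(32/\sigma)$ and $\rho_0=\sqrt{2qL/l}+2L/l$. Let $\mathbf o$ be a fixed vector of options. For $r=1,\dots,T$:

1. Set $t=2^{T-r}$, $\lambda=t\sigma$ and $\rho=\rho_0+\lambda$.
2. A *test* picks $t$ distinct blocks, an option for each, and one constraint $(g_j,\vartheta_j)$ of each picked option. Its statistic is $\frac1N\sum_u\mathrm{clip}_\rho(Z_u)$, where
$$Z_u=\sum_{j\text{ picked}}\Big(\frac1l\sum_{s=1}^lg_j(v_{u,s})-\vartheta_j-(r-1)\sigma\Big).$$
3. The *score* of an option vector is the largest statistic among the tests whose options agree with it.
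4. Resample $\mathbf o$ among the vectors that differ from it in fewer than $2t$ blocks, with weights $\exp(-\varepsilon N\cdot\text{score}/(4T\rho))$.

**Return** $\mathbf o$.

---

**Lemma 4.2 (Parallel Selection).** *SELECT is $\varepsilon$-DP. Suppose the records are drawn from $D$, that $D(\bigcup_jB_j)\le q$, and that every block has an option of violation at most 0. Let $\Lambda=\ln(4dA/(\beta\Delta))$. For an absolute constant $C$, if*
$$N\ge C\Lambda^4\left(\frac q{l\Delta^2}+\frac1\varepsilon\Big(d+\frac{\sqrt{q/l}+1/l}{\Delta}\Big)\right),$$
*then with probability $1-\beta$ every returned option has violation at most $\Delta$.*

*Proof Sketch.* Repairing about $t$ blocks means choosing among $e^{O(t\Lambda)}$ candidates. A test on $t$ bad blocks has $t$ times the signal of one block, while disjointness keeps its variance below $q/l$. The two factors of $t$ cancel. The complete proof is in Appendix B.1. □

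### 4.3 PRIVATE PROFIT ESTIMATION

Let $\gamma=2^{-P}$ be the largest power of two that is at most $\alpha/60$. The algorithms below use prices in $G=\{0,\gamma,\dots,1,1+\gamma\}$. Every call to SELECT uses fresh bidders.

The algorithms record pairs $(p,\widehat q)$, where $\widehat q$ is meant to be a lower bound on $Q(p)$. We clip $\widehat q$ to $[0,1]$ and discard pairs with $p>1$. The pairs define a finitely supported distribution $\widehat D$: for $p>0$, let $\widehat Q(p)$ be the largest $\widehat q$ recorded at a price at least $p$, or 0 if there is none.

---
**Algorithm 2** BISECT$(z,q)$

**Input:** a price $z\in G$ and a number $q\le1$, intended to satisfy $Q(z)\le q$.

Set $\Delta=\gamma q/(15P^2)$. A *node* $(I,[a,b],w,y)$ holds a cost interval, a price interval, a weight, and an estimate $y$ of $Q(b)$. The root is $([0,1],[z,1+\gamma],q,0)$. A node at depth $r$ is *active* if $2^{-r}w>\gamma q$. For each $r=0,\dots,P-1$ that has active nodes:

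1. Give each active node at depth $r$ the block $[a,b)\cap[0,1]$. Let $c$ be the midpoint of $I$, and write $\mu(p)=D([p,b))$. The options are the pairs $(p,m)$ with $p\in G\cap[a,b]$ and $m\in\Delta\mathbb Z\cap[0,q]$. The constraints of $(p,m)$ are $m\le\mu(p)\le m+\Delta$ and
$$(p'-c)(y+\mu(p'))\le(p-c)(y+\mu(p))\quad\text{for all }p'\in G\cap[a,b].$$
2. Call SELECT once on all these blocks, with mass bound $q$ and tolerance $\Delta$.
3. For each active node with selected option $(p,m)$, record $(p,\ y+m-2P\Delta)$ and create two children:
   - (lower half of $I$, $[a,p]$, $w-\min(m,w)$, $y+m$);
   - (upper half of $I$, $[p,b]$, $\min(m,w)$, $y$).

---

**Lemma 4.3 (Accuracy of BISECT).** *Each call to SELECT in BISECT has at most $\gamma^{-1/2}$ blocks. If $Q(z)\le q$, each call meets the mass and feasibility assumptions of Lemma 4.2. If moreover all calls succeed, then every recorded pair has $\widehat q\le Q(p)$, and*
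$$\widehat W(c)\ge(p-c)Q(p)-2\gamma q\qquad\text{for all }c\ge0\text{ and all }p\in G\text{ with }p\ge z.\tag{3}$$

The proof is in Appendix B.2. To control the dependence on $k$, we run BISECT at every dyadic scale of the sale probability.

---
**Algorithm 3** SUMMARY$(\kappa)$

Set $J=\lceil\log_2\kappa\rceil$, $q_j=2^{-j}$ and $z_0=0$.

1. For $j=0,\dots,J-1$, obtain $z_{j+1}$ from SELECT on the single block $[z_j,1]$, with mass bound $q_j$ and tolerance $q_j/8$. The options are the prices $z\ge z_j$ in $G$. The constraints are $Q(z)\le3q_j/8$ and, if $z>z_j$, also $Q(z-\gamma)\ge3q_j/8$.
2. For $j=0,\dots,J$, run BISECT$(z_j,q_j)$.

**Return** the distribution $\widehat D$ defined by all recorded pairs.

---

**Theorem 4.4 (Guarantee of SUMMARY).** *For $\kappa\ge1$, SUMMARY is $\varepsilon$-DP. Given $\widetilde O(\Phi(\kappa)+1/(\varepsilon\sqrt\alpha))$ bidders from a distribution $D$ on $[0,1]$, with probability $1-\beta$ it returns $\widehat D\preceq D$ with*
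$$\widehat W(c)\ge W(c+9\gamma)-2\gamma/\kappa\qquad\text{for all }c\ge0.$$
*Here $\widetilde O$ also hides polylog factors in $\kappa$.*

*Proof.* **Privacy.** Each bidder enters only one call to SELECT.

**Accuracy.** In step 1, the smallest $z\ge z_j$ in $G$ with $Q(z)\le3q_j/8$ satisfies its constraints. Suppose all calls succeed. By induction $Q(z_j)\le q_j$ for all $j$, and $Q(p)\ge q_j/4$ for grid prices $p\in[z_j,z_{j+1})$. Lemma 4.3 gives $\widehat D\preceq D$.

Given $p\in G$, take the largest $j$ with $z_j\le p$. Then $q_j\le4Q(p)+1/\kappa$, so (3) yields
$$\widehat W(c)\ge(p-c-8\gamma)Q(p)-2\gamma/\kappa .$$
Rounding an arbitrary price down to $G$ lowers it by at most $\gamma$ and does not lower $Q$. Together with $\widehat W\ge0$, this gives the claim.

**Number of Bidders.** There are at most $(J+1)(P+1)$ calls. Each has $d\le\gamma^{-1/2}$, $A=\mathrm{poly}(1/\gamma)$, $q\ge1/(2\kappa)$ and $\Delta\ge\gamma q/(15P^2)$. Conditional on the earlier calls, its instance is fixed and its data are fresh. Lemma 4.2 and a union bound finish the proof. □

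*Proof of the upper bound in Theorem 1.2(1).* Run SUMMARY$(k)$ on each attribute with failure probability $\beta/k$, and output the auction of Lemma 2.2(a) for $\widehat{\mathbf D}$. Each bidder has one attribute, so the learner is $\varepsilon$-DP. By Theorem 4.1, with probability $1-\beta$ the loss is at most $9\gamma+2\gamma\le\alpha$. □

This learner runs in time $e^{\widetilde O(\alpha^{-1/2})}\mathrm{poly}(kNl)$. Appendix C gives two polynomial-time versions of SUMMARY, from which the upper bounds in parts (2) and (3) follow in the same way.

## 5 GENERALIZATION TO UNBOUNDED DISTRIBUTIONS

We now allow arbitrary regular distributions, a larger class than the strongly regular one of Yang et al. The assumption $1\le\mathrm{OPT}(\mathbf D)\le2$ says that the scale is known within a factor of two.

*Proof of Theorem 1.3.* **Lower Bounds.** Apply Theorem 3.1 with $\tau=9600\alpha$ and $a=\tau/k$. Then $4\tau\le\mathrm{OPT}\le6\tau$, and
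$$\alpha\,\mathrm{OPT}\le10\alpha\tau=ka\tau/960.$$
Dividing all values by $4\tau$ puts the family in the required class. Since $1/a=\Theta(k/\alpha)$, we obtain $N=\Omega(\Phi(k/\alpha)+1/\varepsilon)$. On the instances of Theorem 3.2, relative loss $\alpha$ implies additive loss $\alpha$, and multiplying the values by 4 puts them in the class too.

**Upper Bounds.** Let $H$ be the smallest power of two that is at least $16/\alpha$. For each attribute and each $h\in\{1,2,4,\dots,H\}$, run SUMMARY$(kH)$ with fresh bidders on the values $\min(v,h)/h$, and scale the output back by $h$. Let $\widehat Q$ be the pointwise maximum of the resulting functions. Suppose all runs succeed, so that $\widehat D\preceq D$.

For $p\le H$, the smallest $h\ge p$ satisfies $h\le2p+1$. Theorem 4.4 then gives
$$\widehat W(c)\ge(p-c-9\gamma h)Q(p)-\frac{2\gamma}k\ge\big((1-18\gamma)p-c-9\gamma\big)Q(p)-\frac{2\gamma}k .$$
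Thus Theorem 4.1 applies to $\widehat{\mathbf D}$ and the law of the values $(1-18\gamma)\min(v_i,H)$. By Lemma 2.2 with $\zeta=\alpha/8$, the auction fitted to $\widehat{\mathbf D}$ earns at least
$$(1-18\gamma)(1-\alpha/2)\mathrm{OPT}(\mathbf D)-11\gamma\ge(1-\alpha)\mathrm{OPT}(\mathbf D).$$
There are $O(\log(1/\alpha))$ runs per attribute, each with $\kappa=\Theta(k/\alpha)$. Theorem 4.4 and Appendix C give the three bounds. □

## 6 APPLICATION: THE LIMIT OF QUANTILE ESTIMATION

The Lévy distance between distribution functions $F,F'$ is the infimum of the $s>0$ such that $F(x-s)-s\le F'(x)\le F(x+s)+s$ for all $x$. It is a metric, and it allows an error of $s$ in both value and quantile.

*Proof of Theorem 1.4.* Let $d=\lfloor1/(6\eta)\rfloor$. For $\theta\in\{0,1\}^d$, place mass $1/d$ at each point $(j-1+\theta_j/2)/d$, $j\in[d]$. The distribution functions of any two such distributions differ by $1/d$ on an interval of length $1/(2d)$. Their Lévy distance is therefore at least $1/(2d)\ge3\eta$. The balls of radius $\eta$ around them are disjoint, and Lemma 2.4 applies with $m=2^d$. □

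For $l\ge k/\alpha^{3/2}$, releasing the quantiles to accuracy $O(\alpha)$ with pure DP thus takes $\Omega(1/(\varepsilon\alpha))$ bidders. Releasing the auction takes only $\widetilde\Theta(1/(\varepsilon\sqrt\alpha))$.

## 7 CONCLUSION

For bounded values, additional bids from the same bidders lower the cost of pure privacy first like $1/l$, then like $1/\sqrt l$, and finally not at all. Our bounds leave polylog gaps, and two further questions remain.

**Efficiency for Small $\varepsilon$.** Our polynomial-time pure-DP learner is near-optimal when $\varepsilon$ is constant or $l\ge k/\alpha^{3/2}$. An efficient version of Lemma 4.2 would cover all parameters.

**Strongly Regular Distributions.** The floor of Theorem 3.2 already holds for two strongly regular attributes. We have not shown that the other terms are tight for that smaller class.

## REFERENCES

J. Abernethy, R. Cummings, B. Kumar, S. Taggart, and J. Morgenstern. Learning auctions with robust incentive guarantees. *NeurIPS*, 2019.

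J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.

H. Ashtiani and C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. *COLT*, 2022.

L. Blumrosen, N. Nisan, and I. Segal. Auctions with severely bounded communication. *JAIR*, 2007.

R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.

N. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.

C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

B. Ghazi, R. Kumar, and P. Manurangsi. User-level private learning via correlated sampling. arXiv:2110.11208, 2021.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.

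C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

Z. Huang, J. Liu, and X. Wang. Learning optimal reserve price against non-myopic bidders. *NeurIPS*, 2018.

G. Kamath, M. Majid, A. Moitra, A. Mouzakis, and J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612, 2026.

H. Kaplan, S. Schnapp, and U. Stemmer. Differentially private approximate quantiles. *ICML*, 2022.

Y. Liu, A. T. Suresh, F. Yu, S. Kumar, and M. Riley. Learning discrete distributions: User vs item-level privacy. *NeurIPS*, 2020.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Description complexity of regular distributions. *EC*, 2023.

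I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022.

Y. Yang, T. Xiao, B. Kumar, and J. Morgenstern. Differentially private mechanism design via quantile estimation. 2025.

## A MORE DETAILS FOR THE LOWER BOUNDS

### A.1 PROOF OF THEOREM 3.1

**The Family.** Let $s_0=3\tau$, $s_1=5\tau$ and $b=4a(1+6\tau)\le5a$. For $\iota\in\{0,1\}$, put $m_\iota=2a(1+s_\iota)$. Let $F_\iota$ be the distribution whose revenue curve is piecewise linear through
$$(0,0),\quad(a,a),\quad(m_\iota,m_\iota/2),\quad(b,b/4),\quad(1,b/4).$$
The four slopes are
$$1,\qquad\frac{s_\iota}{1+2s_\iota},\qquad\frac{6\tau-s_\iota}{2+24\tau-2s_\iota},\qquad0.$$
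They are the virtual values at $v=1$, on $(1/2,1)$, on $(1/4,1/2)$, and below $1/4$, respectively. The second slope lies in $[2.9\tau,3\tau]$ for $\iota=0$ and in $[4.5\tau,5\tau]$ for $\iota=1$. The third lies in $(0,1.5\tau]$. Both distributions are therefore regular.

The two distributions agree outside $(1/4,1)$. On either half of this range, $(1/4,1/2)$ or $(1/2,1)$, if the slope is $y$ then
$$Q(v)=\frac{m_\iota(1/2-y)}{v-y},\qquad f(v)=\frac{m_\iota(1/2-y)}{(v-y)^2}.$$
Hence $f\ge a/2$ on $(1/2,1)$, and the two densities have ratio $1+O(\tau)$ on a set of mass at most $5a$. It follows that $\mathrm{TV}(F_0,F_1)=O(a\tau)$ and $\mathrm{KL}(F_0\|F_1)\le\chi^2(F_0\|F_1)=O(a\tau^2)$.

For $\theta\in\{0,1\}^{k-1}$, let attribute $i<k$ have distribution $F_{\theta_i}$, and let attribute $k$ have the constant value $4\tau$. The bounds following (2) give $4\tau\le\mathrm{OPT}\le4\tau+2ka$.

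**Decoding an Auction.** For $i<k$, let $E_i$ be the event that $v_i\in(1/2,1)$ and $v_j<1/4$ for all other $j<k$. These events are disjoint.

Suppose $E_i$ holds. If $\theta_i=1$, the virtual value of bidder $i$ exceeds all others by at least $\tau/2$. If $\theta_i=0$, it is at least $\tau$ below that of bidder $k$. In both cases, the integrand of Lemma 2.1(b) is at least $\frac\tau2|x_i(\mathbf v)-\theta_i|$.

Let $\bar x_i$ be the mean of $x_i$ when $v_i$ is uniform on $(1/2,1)$, $v_k=4\tau$, and the other values are drawn independently from their common conditional law below $1/4$. This number depends on the auction but not on $\theta$. The other $k-2$ values are all below $1/4$ with probability at least $1-5ak\ge1/2$. The density of $v_i$ is at least $a/4$ times the uniform density on $(1/2,1)$. Hence
$$\mathrm{Loss}\ge\frac{a\tau}{16}\sum_{i<k}|\bar x_i-\theta_i|\ge\frac{a\tau}{32}\,\big|\{i:\widehat\theta_i\ne\theta_i\}\big|,\qquad\widehat\theta_i:=\mathbb 1[\bar x_i\ge1/2].$$
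A loss of at most $ka\tau/960\le(k-1)a\tau/480$ therefore leaves at most $(k-1)/15$ wrong bits.

**Testing One Bit.** We finish with the private Assouad argument (Acharya et al., 2021). For uniform $\theta$, the expected fraction of wrong bits is at most $1/3+1/15=2/5$. So for some $i$ and some fixed $\theta_{-i}$, the laws of the output under $\theta_i=0$ and $\theta_i=1$ have total variation distance at least $1/5$.

By Pinsker's inequality, this distance is $O(\sqrt{Nla\tau^2})$. This gives the first term of the bound.

The two laws of a single record are at total variation distance
$$t=O\big(\min\{1,\ la\tau,\ \tau\sqrt{la}\}\big).$$
On neighboring inputs, the outputs of an $(\varepsilon,\delta)$-DP algorithm are at distance at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$. Switch the laws of the $N$ records of attribute $i$ one at a time, using a maximal coupling for each. The output law moves by at most $2\varepsilon Nt$ in total. Thus $N\ge1/(10\varepsilon t)$, which gives the remaining terms. □

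### A.2 PROOF OF THEOREM 3.2

**The Family.** Let $d=\lfloor1/(320\sqrt\alpha)\rfloor$. Split $[1/2,3/4]$ into intervals $I_1,\dots,I_d$ of width $w=1/(4d)$, and let $\psi_j(v)$ be the distance from $v$ to the complement of $I_j$. For $\theta\in\{0,1\}^d$, define the distribution of attribute 1 on $[0,1)$ by
$$r_\theta(v)=1-v+\sum_j\theta_j\psi_j(v),\qquad Q_\theta(v)=\exp\Big(-\int_0^v\frac{du}{r_\theta(u)}\Big).$$
The inverse hazard rate $r_\theta$ is nonincreasing, so the hazard rate is monotone. On $[1/2,3/4]$, the virtual value $\phi_\theta(v)=v-r_\theta(v)$ lies in $[0,1/2]$. On the same interval, $Q_\theta\ge1-v\ge1/4$ and $r_\theta\le1/2$, so the density $Q_\theta/r_\theta$ is at least $1/2$.

Attribute 2 is uniform on $[0,1]$, so its virtual value $y=2v_2-1$ has density $1/2$ on $[-1,1]$. All other values are zero. The first two attributes each have monopoly revenue $1/4$, so $\mathrm{OPT}\in[1/4,1/2]$.

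**Separation.** Fix an auction, and suppose $\theta_j=0$ and $\theta'_j=1$. Take $v_1\in I_j$ and $\phi_{\theta'}(v_1)<y<\phi_\theta(v_1)$. This range of $y$ has length $\psi_j(v_1)$.

The integrand of Lemma 2.1(b) is at least $(1-x_1)(\phi_\theta-y)$ under $\theta$, and at least $x_1(y-\phi_{\theta'})$ under $\theta'$. The sum of these is at least $\min(\phi_\theta-y,\ y-\phi_{\theta'})$. Integrating with the two density bounds, the interval $I_j$ contributes at least
$$\frac14\int_{I_j}\frac{\psi_j(v)^2}{4}\,dv=\frac{w^3}{192}$$
to the sum of the two losses. If $\theta$ and $\theta'$ differ in at least $d/4$ places, that sum is at least $1/(49152\,d^2)>2\alpha$. No auction then has loss at most $\alpha$ on both.

**Packing.** By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. A greedy choice therefore yields at least $e^{d/8}$ vectors at pairwise distance at least $d/4$. Lemma 2.4 gives $N=\Omega(d/\varepsilon)$. □

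## B MORE DETAILS FOR THE MATCHING LEARNER

### B.1 PROOF OF LEMMA 4.2

**Privacy.** One record changes every statistic, and hence every score, by at most $2\rho/N$. Each of the $T$ rounds is therefore $(\varepsilon/T)$-DP.

**Accuracy of the Tests.** Fix a round and a test, and let $\xi_u=Z_u-\mathbb EZ_u$. Since the blocks are disjoint, $g=\sum_jg_j$ satisfies $|g|\le1$ and $\mathbb E[g^2]\le q$. So $\xi_u$ is an average of $l$ independent centered variables, each bounded by 2 and with variance at most $q$. Lemma 2.5 gives $\Pr[|\xi_u|>\rho_0]\le2e^{-L}$, and therefore
$$\mathbb E(|\xi_u|-\rho_0)_+\le4e^{-L}=\sigma/8\le\lambda/8 .$$

For $\nu\in\{0,\lambda\}$, clipping moves $\xi_u+\nu$ by at most $(|\xi_u|-\rho_0)_+$. The variable $\mathrm{clip}_\rho(\xi_u+\nu)$ thus has mean within $\lambda/8$ of $\nu$. Its variance is at most $q/l$, because clipping is 1-Lipschitz, and it lies within $2\rho$ of its mean. By Lemma 2.5, its average over the $N$ bidders is within $\lambda/4$ of $\nu$, except with probability
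$$2\exp\left(-\frac{N\lambda^2}{128(q/l+\rho\lambda)}\right).$$

There are at most $(dA^2)^t$ tests, and the set of tests does not depend on earlier rounds. Suppose this estimate holds for all of them and both values of $\nu$. Since clipping is monotone:

- every test with $\mathbb EZ_u\le0$ has statistic at most $\lambda/4$;
- every test with $\mathbb EZ_u\ge\lambda$ has statistic at least $3\lambda/4$.

**Progress.** We claim that after round $r$, fewer than $2^{T-r}$ blocks have violation above $r\sigma$. This holds for $r=0$ because $d<2^T$. For $r=T$ it is the conclusion of the lemma.

Assume the claim for $r-1$. Fewer than $2t$ blocks have violation above $(r-1)\sigma$. Replacing their options by feasible ones gives a candidate all of whose tests have $\mathbb EZ_u\le0$, so its score is at most $\lambda/4$.

In contrast, a candidate with $t$ blocks of violation above $r\sigma$ has a test with $\mathbb EZ_u\ge t\sigma=\lambda$, so its score is at least $3\lambda/4$. There are at most $(dA)^{2t}$ candidates. The round therefore contributes at most
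$$4(dA^2)^t\exp\left(-\frac{N\lambda^2}{128(q/l+\rho\lambda)}\right)+(dA)^{2t}\exp\left(-\frac{\varepsilon N\lambda}{8T\rho}\right)$$
to the failure probability. This is at most $\beta/T$ once $N$ exceeds a constant multiple of
$$t\Lambda\left(\frac q{l\lambda^2}+\frac{T\rho}{\varepsilon\lambda}\right)=\Lambda\left(\frac q{lt\sigma^2}+\frac T\varepsilon\Big(t+\frac{\rho_0}\sigma\Big)\right).$$
Since $1\le t\le d$, $\sigma=\Delta/T$ and $T,L=O(\Lambda)$, the assumed bound on $N$ suffices. □

### B.2 PROOF OF LEMMA 4.3

**The Calls Are Valid.** The weights at any depth are nonnegative and sum to at most $q$. At depth $r$ there are thus at most $\min(2^r,2^{-r}/\gamma)\le\gamma^{-1/2}$ active nodes, and at depth $P$ there are none.

The blocks at one depth are disjoint subsets of $[z,1]$, so their total mass is at most $Q(z)\le q$. The constraint comparing $p'$ with $p$ uses the function
$$g=(p'-c)\mathbb 1_{[p',b)}-(p-c)\mathbb 1_{[p,b)}.$$
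On $[0,1]$, this function takes values in $[-1,1]$ and vanishes outside the block. For a feasible option, take $p$ maximizing $(p-c)(y+\mu(p))$ and $m=\Delta\lfloor\mu(p)/\Delta\rfloor$.

**Invariants.** Write $\Pi(p,c)=(p-c)Q(p)$ and $E=5P\Delta$. All prices below are in $G$. Suppose all calls succeed. We show that every node at depth $r$ satisfies:

1. $|y-Q(b)|\le2r\Delta$;
2. $Q(a)-Q(b)\le w+2r\Delta$;
3. $\max_{a\le p\le b}\Pi(p,c')\ge\max_{p\ge z}\Pi(p,c')-rE$ for all $c'\in I$.

The root satisfies all three. Consider an active node that satisfies them, with selected option $(p,m)$. Then $|m-\mu(p)|\le2\Delta$, which gives (1) for both children. The upper child has mass $\mu(p)\le\min(m+2\Delta,\ w+2r\Delta)$. The lower child has mass at most $w-m+2(r+1)\Delta$. This gives (2).

Next, $y+\mu(p')=Q(p')+(y-Q(b))$. So for every $p'\in[a,b]$, the selected option satisfies
$$\Pi(p',c)-\Pi(p,c)\le\Delta+|p-p'|\cdot2r\Delta\le E.$$
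Changing the cost from $c$ to any $c'$ gives
$$\Pi(p',c')-\Pi(p,c')\le E+(c'-c)\big(Q(p)-Q(p')\big).\tag{4}$$
The last product is nonpositive if $c'\le c$ and $p'\ge p$, and also if $c'\ge c$ and $p'\le p$. Each child retains $p$, and so loses at most $E$ by discarding the prices on the other side of $p$. This gives invariant (3).

**Leaves.** The pair recorded at a node has $Q(p)-4P\Delta\le\widehat q\le Q(p)$, by invariant (1) for its lower child.

The profit bound in the lemma is trivial for costs above 1. Any $c'\in[0,1]$ lies in the cost interval of an inactive node, at some depth $1\le r\le P$. Let $p$ and $c$ be the selected price and the midpoint of its parent. Then $|c'-c|\le2^{-r}$, and $p$ is an endpoint of the leaf's price interval. For $p'$ in that interval, invariant (2) and inactivity bound the right side of (4) by
$$E+2^{-r}(w+2P\Delta)\le E+\gamma q+P\Delta.$$
Also $\widehat W(c')\ge\Pi(p,c')-4P\Delta$. This follows from the recorded pair if $\Pi(p,c')>0$, and from $\widehat W\ge0$ otherwise. Combining these bounds with invariant (3),
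$$\max_{p'\ge z}\Pi(p',c')-\widehat W(c')\le(P+1)E+5P\Delta+\gamma q\le15P^2\Delta+\gamma q=2\gamma q.\qquad\square$$

## C POLYNOMIAL-TIME VARIANTS

### C.1 PURE PRIVACY

**Lemma C.1.** *The guarantee of Theorem 4.4 can be obtained with $\varepsilon$-DP in polynomial time from $\widetilde O(\kappa/(\varepsilon l\alpha^2)+1/(\varepsilon\sqrt\alpha))$ bidders.*

*Proof.* In BISECT, call SELECT separately on each active node, with fresh bidders and mass bound $q'=w+2P\Delta$. This bound is valid by invariant (2) of Appendix B.2. With one block, SELECT has at most $A$ candidates and $A^2$ tests, so it runs in polynomial time.

Since $q'\ge\Delta$ and $\sqrt x\le1+x$, Lemma 4.2 requires $\widetilde O\big(\varepsilon^{-1}(1+q'/(l\Delta^2))\big)$ bidders for such a call. At one depth there are at most $\gamma^{-1/2}$ calls, and their values of $q'$ sum to at most $q+2P\Delta\gamma^{-1/2}\le2q$. Summing over depths and scales gives the stated bound, which also covers step 1 of SUMMARY.

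The bidders used in each call are determined by earlier outputs. For any fixed transcript, a given bidder thus affects at most one factor of its probability, so the algorithm is $\varepsilon$-DP. □

### C.2 APPROXIMATE PRIVACY

The next lemma is a version of the private averaging of Tsfadia et al. (2022) and Ashtiani and Liaw (2022). We include a proof for completeness.

**Lemma C.2 (Averaging Close Vectors).** *Let $r>0$ and $N\ge C\ln(2/(\beta\delta))/\varepsilon$ for a large constant $C$. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm on vectors $x_1,\dots,x_N$ with the following property. If all pairwise distances are at most $r$, it aborts with probability at most $\beta$. Otherwise it returns their mean plus noise $\mathcal N(0,s^2I)$, where $s=O(r\sqrt{\ln(2/\delta)}/(\varepsilon N))$.*

*Proof.* Let $n_u$ count the vectors within distance $r$ of $x_u$. Put $w_u=(2n_u/N-1)_+$ and $S=\sum_uw_u$. Abort unless $S+\mathrm{Lap}(6/\varepsilon)\ge3N/4$. If the test passes, release $\sum_uw_ux_u/S$ plus the noise, reading $0/0$ as 0. When all vectors are close, every weight is 1, and the utility claim follows.

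For neighboring inputs, the replaced vector's weight changes by at most 1 and every other weight by at most $2/N$. So $|S-S'|\le3$, and the test is $(\varepsilon/2)$-DP. If $\min(S,S')<N/2$, both inputs pass with probability at most $\delta$, and privacy follows.

Otherwise, some unreplaced vector has positive weight in both inputs. Take it as the origin. Two vectors of positive weight in the same input have a common neighbor, so every vector of positive weight has norm at most $2r$. The weighted sums then differ by at most $8r$, and the weighted means by at most $(8r+6r)/S\le28r/N$. The Gaussian mechanism with parameters $(\varepsilon/2,\delta)$ completes the proof. □

**Lemma C.3.** *For $\delta>0$, the guarantee of Theorem 4.4 can be obtained with $(\varepsilon,\delta)$-DP in polynomial time from $\widetilde O(\Phi(\kappa)+1/\varepsilon)$ bidders.*

*Proof.* Step 1 of SUMMARY uses single blocks and already meets the bound. We replace each run of BISECT$(z,q)$ by tree aggregation (Dwork et al., 2010) on fresh bidders. If $z>1$ there is nothing to record.

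Otherwise, round values down to $G$, and build a binary tree of intervals over $G\cap[z,1]$ with at most $P+2$ levels. Let $x_u$ list the fractions of bidder $u$'s values that fall in these intervals. It is an average of $l$ independent vectors with squared norm at most $P+2$ and expected squared norm at most $(P+2)q$. By Lemma 2.5, with high probability all the $x_u$ lie within $r=\widetilde O(\sqrt{q/l}+1/l)$ of each other. Apply Lemma C.2 with this $r$.

For each grid price $p\in[z,1]$, the number $Q(p)$ is a sum of at most $P+2$ coordinates of $\mathbb Ex_u$. By Gaussian tail bounds and Lemma 2.5, with high probability the resulting estimates $\widetilde Q(p)$ all have error
$$\widetilde O\left(\frac{\sqrt{q/l}+1/l}{\varepsilon N}+\sqrt{\frac q{Nl}}+\frac1{Nl}\right).$$
Since $q\ge1/(2\kappa)$, this is at most $\gamma q$ for the stated number of bidders. Recording $(p,\widetilde Q(p)-\gamma q)$ for each such price gives $\widehat q\le Q(p)$ and the profit bound (3) of Lemma 4.3. The rest of the proof of Theorem 4.4 is unchanged. □
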